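\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\Inner}[2]{\langle #1,#2\rangle}
\newcommand{\cube}{\{-1,1\}^n}
\DeclareMathOperator{\MAP}{MAP}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Sampling from Gibbs Distributions in One MAP Call\\ with Perturbations of Nearly Optimal Dimension and Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gumbel-max trick produces a Gibbs sample from one MAP call, but it needs an independent perturbation for each of the $N$ configurations. The low-dimensional perturbations that replace it in practice have no comparable guarantee. We determine how small a perturbation can be if one MAP call must sample from every Gibbs distribution within total variation distance $\eps$. For small constant $\eps$, the least dimension is $\log N$, up to a power of $\log\log N$. On $n$ binary variables, the least interaction order is $\Theta(\sqrt{n\log(1/\eps)})$ for $2^{-n}\le\eps\le 1/n$, and it is $\sqrt n$, up to a factor $O(\sqrt{\log n})$, for small constant $\eps$. The constructions work for arbitrary potentials, and the lower bounds hold already for Ising models.
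\end{abstract}

\section{Introduction}
Many probabilistic models in machine learning give each configuration $y$ a potential $\theta(y)$ and a probability proportional to $e^{\theta(y)}$. Examples include Markov random fields in computer vision, conditional random fields in language processing, and softmax layers over large vocabularies or catalogues. Training and using these models requires samples. The available tools, such as graph cuts, integer programming and inner product search, are often built for a different task: finding the maximum-a-posteriori (MAP) configuration.

The Gumbel-max trick connects the two tasks. If an independent Gumbel variable is added to the potential of every configuration, then the MAP configuration is an exact sample \citep{gumbel1954}. The noise does not depend on $\theta$, so the same scheme remains valid as the model is trained or its input changes. The difficulty is the size of the noise. On $n$ binary variables it has $2^n$ degrees of freedom, and it contains interactions among all $n$ variables at once.

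For this reason \citet{papandreou2011}, in introducing perturb-and-MAP, proposed perturbations of reduced order, such as sums of unary terms. These often work well \citep{lazaro2021}, but the resulting law need not be close to the Gibbs distribution. Later work obtained guarantees by changing the task. Low-dimensional perturbations give bounds on the partition function \citep{hazan2012}, and they give exact samples when placed inside a rejection procedure with many MAP calls \citep{hazan2013,hazan2019}. This leaves the original design question open. How far can the dimension and the order of the perturbation be reduced, if a single MAP call must remain accurate for every potential?

\paragraph{Our contributions.}
We answer this question with nearly matching bounds. Let $N$ be the number of configurations and $\eps$ the permitted error in total variation. We construct a perturbation of dimension
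\[
\log N\cdot\mathrm{poly}(\log\log N,1/\eps)
\]
that is accurate for all potentials (Theorem~\ref{thm:dim_upper}). We show that dimension $\Omega(\log N)$ is necessary, as is a polynomial dependence on $1/\eps$ (Theorem~\ref{thm:dim_lower}). Thus on $n$ binary variables, for constant $\eps$, about as many degrees of freedom suffice as unary perturbations have. One consequence is that softmax sampling reduces to a single inner product search, on a fixed index with nearly logarithmically many extra coordinates. We also give an explicit perturbation of order $O(\sqrt{n\log(n/\eps)})$ (Theorem~\ref{thm:order_upper}), and prove that order $\Omega(\min\{n,\sqrt{n\log(1/\eps)}\})$ is necessary (Theorem~\ref{thm:order_lower}). The lower bound allows arbitrary dependence among the coefficients. In particular, no perturbation of bounded order is accurate for all Ising models. We know of no earlier perturbation with a uniform guarantee that has polylogarithmic dimension or sublinear order. \emph{The two usual measures of a perturbation's size therefore behave differently: a small error buys an exponential saving in dimension, but only a quadratic saving in order.}

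\section{Preliminaries}
Let $\Omega$ be a set of $N\ge2$ configurations. A \emph{potential} is a vector $\theta\in\R^\Omega$. For $A\subseteq\Omega$ write $Z_A=\sum_{y\in A}e^{\theta(y)}$. The Gibbs distribution is $p_\theta(A)=Z_A/Z_\Omega$. For $v\in\R^\Omega$, let $\MAP(v)$ be the maximizer of $v$, with ties broken by a fixed ordering of $\Omega$. Logarithms are natural unless a base is shown. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\begin{definition}[Universal perturbation]
A random vector $\gamma\in\R^\Omega$ is \emph{$\eps$-accurate} for $\theta$ if the law of $\MAP(\theta+\gamma)$ is within total variation distance $\eps$ of $p_\theta$. It is \emph{$\eps$-universal} if it is $\eps$-accurate for every $\theta\in\R^\Omega$.
\end{definition}

The law of $\gamma$ does not depend on $\theta$. Without this requirement the question is empty, since one could first draw $y\sim p_\theta$ and then choose a perturbation that forces $y$.

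\begin{definition}[Dimension and order]
A perturbation has \emph{dimension} at most $D$ if $\gamma(y)=\Inner{g}{\psi(y)}$ for a fixed map $\psi:\Omega\to\R^D$ and a random $g\in\R^D$ of arbitrary law. When $\Omega=\cube$, it has \emph{order} at most $t$ if it is almost surely a polynomial of degree at most $t$, that is, a sum of terms that each involve at most $t$ variables.
\end{definition}

For a nonempty proper subset $A$ of $\Omega$, define the gap
\[
\Delta_A(v)=\max_{y\in A}v(y)-\max_{y\notin A}v(y).
\]
The total variation distance between laws $P$ and $P'$ equals $\max_A(P(A)-P'(A))$. Hence $\gamma$ is $\eps$-universal whenever
\begin{equation}\label{eq:gap}
\Pr\{\Delta_A(\theta+\gamma)>0\}\ge p_\theta(A)-\eps\qquad\text{for all such $A$ and all $\theta$.}
\end{equation}
Both of our constructions use the fact that lowering the scores of losing configurations is harmless:
\begin{equation}\label{eq:lower}
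\text{if $v'\le v$ everywhere and $v'=v$ at $\MAP(v)$, then $\MAP(v')=\MAP(v)$.}
\end{equation}
On the cube we write $\chi_S(y)=\prod_{i\in S}y_i$ for $S\subseteq[n]$. These functions form an orthonormal basis under the uniform measure, and $\widehat q(S)$ denotes the coefficient of $\chi_S$ in $q$. An \emph{Ising potential} is a polynomial of degree at most two.

\section{Lower Bounds}
We first identify what cannot be done. Both theorems of this section use only potentials that concentrate on two configurations. Let $\Xi$ be a standard logistic variable, with distribution function $\sigma(u)=1/(1+e^{-u})$. It satisfies
\[
\E\,\Xi^2=\pi^2/3,\qquad \Pr\{|\Xi|\le1\}<0.463,\qquad \Pr\{|\Xi|\ge3\}<0.095,\qquad \Pr\{|\Xi|>u\}\le2e^{-u}.
\]

\begin{lemma}[Pairwise differences]\label{lem:pair}
Let $0<\eps<1$. Suppose that $\gamma$ is $\eps$-universal, or that $\Omega=\cube$ and $\gamma$ is $\eps$-accurate for all Ising potentials. Let $y\ne y'$ and $V=\gamma(y)-\gamma(y')$. Then $|\Pr\{V\in I\}-\Pr\{\Xi\in I\}|\le2\eps$ for every interval $I$. Consequently, for every $a>0$,
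\begin{equation}\label{eq:pair}
\Pr\{|V|>\log(1/\eps)\}\le4\eps,\qquad
\bigl|\E\min(V^2,a^2)-\E\min(\Xi^2,a^2)\bigr|\le2\eps a^2.
\end{equation}
\end{lemma}
\begin{proof}
Fix $u\in\R$. Take potentials $\theta_\beta$ with $\theta_\beta(y)=0$ and $\theta_\beta(y')=u$, whose other values tend to $-\infty$ as $\beta\to\infty$. On the cube they can be taken to be Ising potentials. Indeed, choose $j$ with $y_j\ne y'_j$ and put
\[
\theta_\beta(x)=\beta\sum_{i:\,y_i=y_i'}(y_ix_i-1)+\beta\sum_{i:\,y_i\ne y_i'}(y_iy_jx_ix_j-1)+\frac u2(1-y_jx_j).
\]
As $\beta\to\infty$, we have $p_{\theta_\beta}(y')\to\sigma(u)$ and
\[
\Pr\{V<u\}-o(1)\le\Pr\{\MAP(\theta_\beta+\gamma)=y'\}\le\Pr\{V\le u\}.
\]
So $\Pr\{V<u\}\le\sigma(u)+\eps$ and $\Pr\{V\le u\}\ge\sigma(u)-\eps$ for all $u$. Since $\sigma$ is continuous, both probabilities are within $\eps$ of $\sigma(u)$. This gives the claim for intervals and the first part of \eqref{eq:pair}. The second part follows from $\E\min(V^2,a^2)=\int_0^{a^2}\Pr\{V^2>s\}\,ds$.
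\end{proof}

\begin{theorem}[Dimension lower bound]\label{thm:dim_lower}
Let $\eps\le1/20$. If $\gamma$ satisfies the hypothesis of Lemma~\ref{lem:pair} and has dimension at most $D$, then
\[
D=\Omega(\log N)\qquad\text{and}\qquad D=\Omega\left(\min\left\{N,\frac1{\sqrt\eps\,\log(1/\eps)}\right\}\right).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pair}, $D\ge1$, so we may assume $N\ge3$. Fix $y_0\in\Omega$ and put $V_y=\gamma(y)-\gamma(y_0)=\Inner{g}{\psi(y)-\psi(y_0)}$.

Draw $R=\lceil8\log N\rceil$ independent copies $g_1,\dots,g_R$ of $g$. Label each $y\ne y_0$ with the $7R$ bits
\[
\Ind{\Inner{g_s}{\psi(y)-\psi(y_0)}>j},\qquad s\in[R],\quad j\in\{-3,\dots,3\}.
\]
If distinct $y$ and $y'$ receive the same seven bits from one copy, then for that copy $|V_y|\ge3$ or $|V_y-V_{y'}|\le1$. By Lemma~\ref{lem:pair} this has probability at most $0.095+0.463+4\eps<0.76$. Since $N^2(0.76)^R<1$, some choice of the copies gives $N-1$ distinct labels.

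A label records which of $7R$ fixed halfspaces of $\R^D$ contain the point $\psi(y)-\psi(y_0)$. There are at most $\sum_{i\le D}\binom{7R}{i}$ such patterns \citep{dudley1978}. Therefore $D\ge7R$ or $N-1\le(7eR/D)^D$. Either way $D=\Omega(\log N)$.

For the second bound, let $L=\log(1/\eps)$ and take distinct $y_1,\dots,y_k\ne y_0$. Let $\mathcal E$ be the event that $|V_{y_i}|\le L$ for all $i$. By \eqref{eq:pair} it fails with probability at most $4k\eps$. On $\mathcal E$ all the differences $V_{y_i}-V_{y_j}$ are at most $2L$ in absolute value. Applying \eqref{eq:pair} with $a=2L$ gives
\[
\E\bigl[\mathbf 1_{\mathcal E}(V_{y_i}-V_{y_j})^2\bigr]=\pi^2/3+O(k\eps L^2),\qquad 0\le i<j\le k.
\]
Since $V_{y_0}=0$, polarization gives $\E[\mathbf 1_{\mathcal E}V_{y_i}V_{y_j}]=\frac{\pi^2}6(1+\Ind{i=j})+O(k\eps L^2)$ for $i,j\in[k]$. The least eigenvalue of this Gram matrix is at least $\pi^2/6-O(k^2\eps L^2)$. It is positive if $k$ is at most a small constant times $1/(\sqrt\eps L)$. In that case the vectors $\psi(y_i)-\psi(y_0)$ are linearly independent, and $D\ge k$.
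\end{proof}

\begin{theorem}[Order lower bound]\label{thm:order_lower}
There is an absolute constant $\eps_0>0$ with the following property. If $0<\eps\le\eps_0$, and a perturbation of order at most $t$ on $\cube$ is $\eps$-accurate for all Ising potentials, then
\[
t=\Omega\left(\min\left\{n,\sqrt{n\log(1/\eps)}\right\}\right).
\]
\end{theorem}
\begin{proof}
Let $L=\log(1/\eps)$, fix $y_0$, and put $f=\gamma-\gamma(y_0)$. Let $q$ be $f$ clipped to $[-L,L]$, and let $\mathcal B=\{y:|f(y)|>L\}$ be the set on which they differ. We have no control over the size of $f$ on $\mathcal B$, but \eqref{eq:pair} gives $\E|\mathcal B|\le4\eps2^n$. Put $W(S)=\E\,\widehat q(S)^2$.

\paragraph{Step I: $q$ has weight on large sets.}
For small $\eps_0$, Parseval's identity and \eqref{eq:pair} give $\sum_SW(S)\le\pi^2/3+2\eps L^2\le4$. For every edge $\{y,y'\}$ of the cube, Lemma~\ref{lem:pair} gives
\[
\E(q(y)-q(y'))^2\ge\Pr\{|f(y)-f(y')|>1\text{ and }y,y'\notin\mathcal B\}\ge0.537-10\eps\ge1/2.
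\]
The average of the left side over all edges is $4\sum_SW(S)|S|/n$. So $\sum_SW(S)|S|/n\ge1/8$. The sets with $|S|<n/64$ contribute at most $1/16$ to this sum. Therefore
\begin{equation}\label{eq:high}
\sum_{|S|\ge n/64}W(S)\ge1/16.
\end{equation}

\paragraph{Step II: multiplication by $q$ rarely raises the degree by more than $t$.}
Fix a realization of $\gamma$, and let $k=\lfloor n/2\rfloor$. Define a linear map $\mathcal M$ on polynomials $u$ of degree at most $k$, by letting $\mathcal Mu$ be the part of $qu$ of degree greater than $k+t$. Its operator norm is at most $L$. If $u$ vanishes on $\mathcal B$, then $qu=fu$ has degree at most $k+t$, so $\mathcal Mu=0$. Hence $\mathcal M$ has rank at most $|\mathcal B|$, and its squared Frobenius norm is at most $L^2|\mathcal B|$.

We can also compute this norm from the identity $q\chi_T=\sum_S\widehat q(S)\chi_{S\triangle T}$. It equals $2^n\sum_S\widehat q(S)^2\nu(S)$, where
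\[
\nu(S)=\Pr\{|T|\le k\text{ and }|S\triangle T|>k+t\}
\]
for a uniformly random $T\subseteq[n]$. Taking expectations over $\gamma$,
\begin{equation}\label{eq:rank}
\sum_SW(S)\nu(S)\le4\eps L^2.
\end{equation}

\paragraph{Step III: comparison.}
Let $r=t+2\sqrt n$, and suppose first that $r\le n/512$. Let $s=|S|\ge n/64$. Put $X=s/2-|T\cap S|$ and $Y=|T\setminus S|-(n-s)/2$. These variables are independent, and
\[
|T|=n/2-X+Y,\qquad |S\triangle T|=n/2+X+Y.
\]
So the event that defines $\nu(S)$ holds if $X\ge r$ and $|Y|\le\sqrt n$. Chebyshev's inequality gives $\Pr\{|Y|\le\sqrt n\}\ge3/4$. The standard lower bound on binomial tails states that $\Pr\{X\ge r\}\ge c_1e^{-c_2r^2/s}$ for $0\le r\le s/8$, with absolute constants $c_1,c_2>0$. Combining these with \eqref{eq:high} and \eqref{eq:rank},
\[
\frac{3c_1}{64}\,e^{-64c_2r^2/n}\le4\eps L^2.
\]
For small $\eps_0$ this gives $r^2\ge nL/(128c_2)$. Decreasing $\eps_0$ if necessary, we get $t=r-2\sqrt n\ge r/2=\Omega(\sqrt{nL})$.

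If instead $r>n/512$, then $t\ge n/1024$ once $n$ exceeds an absolute constant. For smaller $n$ it suffices that $t\ge1$, which holds by Lemma~\ref{lem:pair}.
\end{proof}

\begin{remark}\label{rem:moment}
A perturbation of nearly logarithmic dimension cannot imitate the second moments of Gumbel noise. Suppose that $\gamma$ is $\eps$-universal, has dimension $D$, and that $V_y=\gamma(y)-\gamma(y_0)$ satisfies $\E V_y^2\le\kappa$ for all $y$. Expanding the $V_y$ in an orthonormal basis of their span in $L^2$, the Cauchy--Schwarz inequality gives $\E\max_yV_y^2\le\kappa D$. Now let $\theta(y_0)=\log(N-1)$ and $\theta=0$ elsewhere. Then $y_0$ must lose with probability at least $1/2-\eps$. Hence $\kappa D\ge(1/2-\eps)\log^2(N-1)$.
\end{remark}

\section{Towards optimal perturbations}
We now construct perturbations that nearly attain these bounds. Both start by replacing each Gumbel variable with a short sum of exponential variables. Let $E_k(y)$, for $k\in[K]$ and $y\in\Omega$, be independent exponential variables of mean one, and define
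\[
H(y)=\sum_{k=1}^K\frac{E_k(y)}k.
\]
The number of terms that we need does not grow with $N$.

\begin{lemma}[Finite sums]\label{lem:sum}
For all $\theta$, all nonempty proper subsets $A$, and all $\delta\ge0$,
\[
\Pr\{\Delta_A(\theta+H)>\delta\}\ge p_\theta(A)-\delta-1/K.
\]
\end{lemma}
\begin{proof}
The variable $H(y)$ has the law of the maximum of $K$ independent exponentials \citep{renyi1953}, so its distribution function is $(1-e^{-u})^K$. We may therefore realize it as $H(y)=-\log(1-e^{-U(y)/K})$, where the $U(y)$ are independent exponentials of mean one. Then the $G(y)=-\log U(y)$ are independent standard Gumbel variables. Since $1/x\le1/(1-e^{-x})\le1+1/x$ for $x>0$,
\[
e^{G(y)}\le e^{H(y)}/K\le e^{G(y)}+1/K.
\]
Let $A^c=\Omega\setminus A$. We have $\max_{A^c}e^{\theta+G}=Z_{A^c}/U'$, where $U'=Z_{A^c}\min_{A^c}Ue^{-\theta}$ is exponential with mean one. Hence
\[
\max_{A^c}e^{\theta+H}/K\le\frac{Z_{A^c}}{U'}\left(1+\frac{U'}K\right),
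\qquad\text{and so}\qquad
\Delta_A(\theta+H)\ge\Delta_A(\theta+G)-U'/K.
\]
The Gumbel-max identity gives $\Pr\{\Delta_A(\theta+G)>0\}=p_\theta(A)$. Moreover, $\max_A(\theta+G)$ is a shifted Gumbel variable. Its density is at most one, and it is independent of the variables indexed by $A^c$. Therefore $\Pr\{0<\Delta_A(\theta+G)\le\delta+U'/K\}\le\delta+1/K$.
\end{proof}

\subsection{Perturbations of low dimension}
The binary digits of an exponential variable are independent, and only $O(\log\log N+\log(1/\eps))$ of them matter here. So $H$ is close to a combination of a few independent Bernoulli vectors. We compress these vectors one at a time.

A Bernoulli vector of density $\alpha$ can be imitated by the indicator of a random bucket of a hash function. These indicators can span a space of dimension $1/\alpha$, which is far too large for the leading digits. We replace the indicator of a bucket by a parabola that peaks at that bucket, restricted to a residue class that contains it. The other configurations in the class receive large negative scores, as Remark~\ref{rem:moment} leads one to expect. By \eqref{eq:lower}, this matters only if one of them would have won.

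\begin{lemma}[Compressing a Bernoulli vector]\label{lem:bit}
Let $\alpha,\eta\in(0,1/2]$, and let $B\in\{0,1\}^\Omega$ have independent Bernoulli$(\alpha)$ entries. There is a random $f\in\R^\Omega$ of dimension $O(\eta^{-3}\log^2(1/\eta)\log N)$ such that, for all $\theta\in\R^\Omega$ and $\lambda>0$, the laws of $\MAP(\theta+\lambda f)$ and $\MAP(\theta+\lambda B)$ are within total variation distance $\eta$. The features of $f$ are integers in $[0,\alpha^{-2}]$.
\end{lemma}
\begin{proof}
Set
\[
M=\lfloor1/\alpha\rfloor,\quad Q=\lceil8/\eta\rceil,\quad
\ell=\min\left\{N,\left\lceil\frac{\log(8/\eta)}\alpha\right\rceil\right\},\quad
R=\left\lceil\frac{300\log^2(8/\eta)\log(4N)}{\eta^2}\right\rceil.
\]
Since $M\ge1/(2\alpha)$, we have $\ell\le3M\log(8/\eta)$. Draw $h_s(y)\in\{0,1,\dots,M\}$ independently for $s\in[R]$ and $y\in\Omega$, giving each nonzero value probability $\alpha$. For $c\in[M]$ let $b_{s,c}(y)=\Ind{h_s(y)=c}$. Each vector $b_{s,c}$ has the law of $B$.

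\paragraph{Step I: fixing the hash functions.}
Consider an ordered list $y_1,\dots,y_\ell$ of distinct configurations. The \emph{signature} of $b\in\{0,1\}^\Omega$ on this list is the pair $(b(y_1),i)$, where $i$ is the first index with $b(y_i)\ne b(y_1)$, and $i=\infty$ if there is none. There are at most $2\ell$ signatures. A \emph{test} consists of a list and a set of signatures, and $b$ passes if its signature is in the set. There are at most $(4N)^\ell$ tests.

Fix a test, and let $F$ be the fraction of pairs $(s,c)\in[R]\times[M]$ for which $b_{s,c}$ passes. Then $\E F=\Pr\{B\text{ passes}\}$. The fraction $F$ depends on the $R\ell$ independent values $h_s(y_i)$. Changing one of them affects at most two pairs $(s,c)$, so it changes $F$ by at most $2/(RM)$. McDiarmid's inequality gives
\[
\Pr\{F<\E F-\eta/4\}\le\exp\left(-\frac{\eta^2RM^2}{32\,\ell}\right)<(4N)^{-\ell}.
\]
By a union bound, we can fix $h_1,\dots,h_R$ so that $F\ge\Pr\{B\text{ passes}\}-\eta/4$ for every test. From now on the only randomness in $b_{s,c}$ is a uniform choice of $(s,c)$.

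\paragraph{Step II: the signature determines the winner.}
Fix $\theta$ and $\lambda$. Sort $\Omega$ as $y_1,\dots,y_N$ by decreasing potential, using the fixed ordering for ties, and take the first $\ell$ configurations as the list. For any $b\in\{0,1\}^\Omega$, the winner $\MAP(\theta+\lambda b)$ is either the first configuration with $b=1$ or the first with $b=0$. So the signature determines the winner, unless $\ell<N$ and $i=\infty$. Under $B$ this exception has probability at most $2(1-\alpha)^\ell\le\eta/4$.

For $A\subseteq\Omega$, apply Step I to the set of signatures that determine a winner in $A$. This gives
\begin{equation}\label{eq:bucket}
\Pr\{\MAP(\theta+\lambda b_{s,c})\in A\}\ge\Pr\{\MAP(\theta+\lambda B)\in A\}-\eta/2.
\end{equation}

\paragraph{Step III: lowering the dimension.}
For $s\in[R]$, $r\in\{0,\dots,Q-1\}$ and $a\in\{0,1,2\}$, define the $3RQ$ features
\[
\psi_{s,r,a}(y)=
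\begin{cases}
h_s(y)^a&\text{if $h_s(y)\ne0$ and $h_s(y)\equiv r\pmod Q$,}\\
0&\text{otherwise.}
\end{cases}
\]
With $r=c\bmod Q$, let
\begin{equation}\label{eq:parabola}
f=f_{s,c}=(1-c^2)\,\psi_{s,r,0}+2c\,\psi_{s,r,1}-\psi_{s,r,2}.
\end{equation}
Call $y$ \emph{damaged} if $h_s(y)\notin\{0,c\}$ and $h_s(y)\equiv c\pmod Q$. If $y$ is damaged, then $f(y)=1-(h_s(y)-c)^2\le0=b_{s,c}(y)$. Otherwise $f(y)=b_{s,c}(y)$. By \eqref{eq:lower}, replacing $b_{s,c}$ with $f$ can change the winner only if the winner is damaged. A damaged winner must be the first configuration with $b_{s,c}=0$.

If $M\le Q$, no configuration is ever damaged. Suppose that $M>Q$, and fix $s$. The first configuration with $b_{s,c}=0$ is $y_1$ unless $c=h_s(y_1)$. Also, $y_1$ is damaged for at most $M/Q$ values of $c$. So the winner changes with probability at most $1/M+1/Q\le\eta/4$. Together with \eqref{eq:bucket}, this proves the lemma.
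\end{proof}

Because Lemma~\ref{lem:bit} holds for every potential, it can be applied to each digit with the other digits absorbed into $\theta$.

\begin{theorem}[Nearly logarithmic dimension]\label{thm:dim_upper}
Let $0<\eps\le1/2$ and $\Lambda=\log(\eps^{-1}\log(3N))$. There is an $\eps$-universal perturbation of dimension
\[
O\left(\eps^{-7}\Lambda^6\log N\right),
\]
whose features are integers with $O(\log(N/\eps))$ bits.
\end{theorem}
\begin{proof}
Let $K=\lceil6/\eps\rceil$, and write $E_k(y)=\sum_{j\in\mathbb Z}2^jB_{k,j}(y)$ in binary. The digits of an exponential variable of mean one are independent, and digit $j$ equals one with probability $\alpha_j=1/(1+e^{2^j})$ \citep{marsaglia1971}. Put
\[
j_0=-\lceil\log_2(6K/\eps)\rceil,\qquad j_1=\lfloor\log_2\log(6NK/\eps)\rfloor,\qquad
H'=\sum_{k=1}^K\sum_{j=j_0}^{j_1}\frac{2^j}kB_{k,j}.
\]
The probability that some $E_k(y)$ is at least $2^{j_1+1}$ is at most $NKe^{-2^{j_1+1}}\le\eps/6$. Outside this event, $0\le H-H'\le K2^{j_0}\le\eps/6$ everywhere, so $\Delta_A(\theta+H')\ge\Delta_A(\theta+H)-\eps/6$. Lemma~\ref{lem:sum} with $\delta=\eps/6$, together with \eqref{eq:gap}, shows that $H'$ is $(\eps/2)$-universal.

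The sum $H'$ has $J=K(j_1-j_0+1)=O(\Lambda/\eps)$ independent terms. Let $f_{k,j}$ be independent vectors given by Lemma~\ref{lem:bit} with $\alpha=\alpha_j$ and $\eta=\eps/(2J)$. Define
\[
\gamma=\sum_{k=1}^K\sum_{j=j_0}^{j_1}\frac{2^j}kf_{k,j}.
\]
Pass from $H'$ to $\gamma$ by replacing one term at a time. At each step, condition on the other $J-1$ terms and add them to $\theta$. By Lemma~\ref{lem:bit}, the law of the winner moves by at most $\eta$ in total variation. The total change is at most $\eps/2$, so $\gamma$ is $\eps$-universal.

Its dimension is $O(J\eta^{-3}\log^2(1/\eta)\log N)=O(\eps^{-7}\Lambda^6\log N)$. Finally, $1/\alpha_j\le1+6NK/\eps$ for $j\le j_1$, which bounds the size of the features.
\end{proof}

For every fixed $\eps\le1/20$, Theorems~\ref{thm:dim_lower} and~\ref{thm:dim_upper} determine the least dimension up to a factor $O((\log\log N)^6)$.

\subsection{Perturbations of low order}
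Now let $\Omega=\cube$. The features above are unstructured tables, so a bound on the order needs another construction. We first build a universal perturbation that is quadratic in polynomially many parities. We then lower the degree of those parities.

For $\rho\in(0,1)$, \citet{alon1992} construct in polynomial time a list $S_1,\dots,S_m\subseteq[n]$, with $m=O(n^2/\rho^2)$, such that $|\frac1m\sum_j\chi_{S_j}(z)|\le\rho$ for every $z\in\cube$ other than the all-ones vector. Let $g_{i,j}$ be independent standard Gaussian variables, let $a_i=1/\lceil i/2\rceil$, and define
\begin{equation}\label{eq:Gamma}
X_i(y)=\frac1{\sqrt m}\sum_{j=1}^mg_{i,j}\chi_{S_j}(y),\qquad
\Gamma(y)=\frac12\sum_{i=1}^{2K}a_iX_i(y)^2.
\end{equation}

\begin{lemma}[Quadratic forms in parities]\label{lem:quad}
Let $0<\eps\le1/2$, $K=\lceil6/\eps\rceil$ and $\rho=c_0\eps^3/n^2$, where $c_0>0$ is a small enough absolute constant. Then $\Gamma$ is $(\eps/2)$-universal.
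\end{lemma}
\begin{proof}
Each $X_i(y)$ has variance one, and $|\E X_i(y)X_i(y')|\le\rho$ for $y\ne y'$. The vectors $X_1,\dots,X_{2K}$ are independent. Let $X'$ be an array of the same shape with independent standard Gaussian entries, independent of $X$. Half the sum of the squares of two such entries is exponential with mean one. So $\frac12\sum_ia_i(X_i')^2$ has the law of $H$.

Fix $\theta$ and a nonempty proper subset $A$. Let $\delta=\eps/18$ and $\beta=n/\delta$, and define the smoothed gap
\[
\widetilde\Delta(v)=\frac1\beta\log\sum_{y\in A}e^{\beta v(y)}-\frac1\beta\log\sum_{y\notin A}e^{\beta v(y)}.
\]
Each of the two terms exceeds the corresponding maximum by an amount in $[0,\delta]$, so $|\widetilde\Delta-\Delta_A|\le\delta$. Take a smooth $\varphi:\R\to[0,1]$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$, with $|\varphi'|=O(1/\delta)$ and $|\varphi''|=O(1/\delta^2)$. Then $\Phi=\varphi\circ\widetilde\Delta$ satisfies
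\begin{equation}\label{eq:sandwich}
\Ind{\Delta_A(v)>3\delta}\le\Phi(v)\le\Ind{\Delta_A(v)>0}.
\end{equation}
The gradient of each smoothed maximum is a probability vector $\mu$, and its Hessian is $\beta(\mathrm{diag}(\mu)-\mu\mu^\top)$. Hence
\begin{equation}\label{eq:hessian}
\sum_{y,y'}|\partial_y\partial_{y'}\Phi|\le4\|\varphi''\|_\infty+4\beta\|\varphi'\|_\infty=O(n/\delta^2).
\end{equation}

Let $F(x)=\Phi(\theta+\frac12\sum_ia_ix_i^2)$ and $X^s=\sqrt s\,X+\sqrt{1-s}\,X'$. The function $F$ is smooth and its derivatives grow at most polynomially. The covariances of $X$ and $X'$ differ only between entries with the same index $i$ and different configurations. Differentiating $\E F(X^s)$ in $s$ and using Gaussian integration by parts gives
\[
\E F(X)-\E F(X')=\frac12\int_0^1\sum_i\sum_{y\ne y'}\E[X_i(y)X_i(y')]\;\E\left[\frac{\partial^2F(X^s)}{\partial x_i(y)\,\partial x_i(y')}\right]ds.
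\]
For $y\ne y'$, the mixed derivative equals $a_i^2\,x_i(y)\,x_i(y')\,\partial_y\partial_{y'}\Phi$. We have $\sum_ia_i^2\le\pi^2/3$. Also $\E\max_yX_i^s(y)^2=O(n)$, since the maximum is over $2^n$ standard Gaussian variables. With \eqref{eq:hessian},
\[
|\E F(X)-\E F(X')|=O(\rho n^2/\delta^2)\le\eps/6
\]
when $c_0$ is small enough. By \eqref{eq:sandwich} and Lemma~\ref{lem:sum},
\[
\Pr\{\Delta_A(\theta+\Gamma)>0\}\ge\Pr\{\Delta_A(\theta+H)>3\delta\}-\eps/6\ge p_\theta(A)-\eps/2.
\]
The claim follows from \eqref{eq:gap}.
\end{proof}

\begin{theorem}[Square-root order]\label{thm:order_upper}
For $0<\eps\le1/2$, there is an $\eps$-universal perturbation on $\cube$ of order $O(\sqrt{n\log(n/\eps)})$. Given standard Gaussian variables and random bits, it can be generated, and evaluated at any configuration, with $\mathrm{poly}(n/\eps)$ arithmetic operations.
\end{theorem}
\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:quad}, so that $m=O(n^6/\eps^6)$. Let $w=\lceil\sqrt{2n\log(4m/\eps)}\rceil$. Draw $z\in\cube$ uniformly and independently of $\Gamma$, and put $u_j(y)=\sum_{i\in S_j}z_iy_i$. Call $y$ \emph{balanced} if $|u_j(y)|\le w$ for all $j\in[m]$. By Hoeffding's inequality, any fixed $y$ is unbalanced with probability at most $2me^{-w^2/(2n)}\le\eps/2$.

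We have $\chi_{S_j}(y)=\chi_{S_j}(z)\,(-1)^{(|S_j|-u_j(y))/2}$, which for fixed $z$ is a function of the integer $u_j(y)$. By interpolation, there is a univariate polynomial $P_j$ of degree at most $2w$ with $P_j(u_j(y))=\chi_{S_j}(y)$ whenever $|u_j(y)|\le w$. Let $\Gamma'$ be the result of substituting $P_j(u_j(y))$ for $\chi_{S_j}(y)$ in \eqref{eq:Gamma}. It has degree at most $4w$ and equals $\Gamma$ at balanced configurations. Define
\[
\gamma=\Gamma'-\lambda\Pi,\qquad\text{where}\qquad \Pi(y)=\sum_{j=1}^m\prod_{k=-w}^w(u_j(y)-k)^2
\]
and $\lambda$ is any upper bound on $\Gamma'$ over the cube. The triangle inequality gives such a bound in polynomial time, from the numbers $|g_{i,j}|$ and the values of the $P_j$ at the integers in $[-n,n]$. The order of $\gamma$ is at most $4w+2=O(\sqrt{n\log(n/\eps)})$.

If $y$ is balanced, then $\Pi(y)=0$ and $\gamma(y)=\Gamma(y)$. Otherwise $\Pi(y)\ge1$ and $\gamma(y)\le0\le\Gamma(y)$. The configuration $\MAP(\theta+\Gamma)$ is independent of $z$, so it is balanced with probability at least $1-\eps/2$. In that case it equals $\MAP(\theta+\gamma)$, by \eqref{eq:lower}. Lemma~\ref{lem:quad} completes the proof.
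\end{proof}

By Theorems~\ref{thm:order_lower} and~\ref{thm:order_upper}, the least order is $\Theta(\sqrt{n\log(1/\eps)})$ whenever $2^{-n}\le\eps\le\min\{\eps_0,1/n\}$. The answer is the same whether accuracy is required for all potentials or only for Ising potentials.

\begin{remark}
Low order and polynomial dimension can be obtained together. By a Chernoff bound and a union bound, there is a list of $O(n/\eps)$ vectors $z$ such that every $y$ is unbalanced for at most an $\eps$ fraction of the list. Draw $z$ from this list. For each $z$, the perturbation lies in the span of $\Pi$ and the $m^2$ products $P_j(u_j)P_{j'}(u_{j'})$. The result is $(3\eps/2)$-universal, has the same bound on its order, and has dimension $\mathrm{poly}(n/\eps)$.
\end{remark}

\subsection{Sampling by inner product search}
Suppose that $\theta(y)=\Inner{v}{\phi(y)}$ for embeddings $\phi(y)\in\R^d$ and a query $v\in\R^d$, as in a softmax layer. Theorem~\ref{thm:dim_upper} turns sampling into one exact maximum inner product search. The $D$ features $\psi(y)$ are chosen once, without reference to $\phi$ or $v$, and the vectors $(\phi(y),\psi(y))\in\R^{d+D}$ are stored in an index.

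\begin{algorithm}[H]
\caption{Softmax sampling with one search.}\label{alg:search}
\begin{algorithmic}[1]
\Require A query $v\in\R^d$, and the index of the vectors $(\phi(y),\psi(y))$.
\Ensure A configuration whose law is within $\eps$ of the softmax distribution.
\State $g\gets0\in\R^D$.
\For{$k\in[K]$ and $j\in\{j_0,\dots,j_1\}$}
\State Draw the pair $(s,c)$ of $f_{k,j}$ uniformly at random.
\State Give the three features of $f_{k,j}$ in \eqref{eq:parabola} the coefficients $\frac{2^j}k(1-c^2,\,2c,\,-1)$ in $g$.
\EndFor
\State \Return the maximizer of $\Inner{(v,g)}{(\phi(y),\psi(y))}$ over $y\in\Omega$.
\end{algorithmic}
\end{algorithm}

The guarantee holds for all potentials with the same features. So the index never has to be rebuilt, repeated calls with one query give independent samples, and each query may depend on the earlier answers. By Theorem~\ref{thm:dim_lower}, any choice of extra coordinates that serves all embeddings with error at most $1/20$ needs $\Omega(\log N)$ of them.

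\section{Related Work}
The closest work is that of \citet{papandreou2011} and \citet{hazan2013,hazan2019}. The former gave the exact perturbation of full order and proposed the reduced-order versions. The latter gave an exact sampler based on low-dimensional perturbations. It fixes the variables one at a time, and its number of restarts depends on the slack in an upper bound on the partition function. \citet{maddison2014} and \citet{kim2016} generate the full Gumbel noise lazily during a branch-and-bound search. Hashing methods \citep{jerrum1986,ermon2013} sample with polynomially many oracle calls, and choose the number of constraints to suit the model. Our setting allows one call and one additive perturbation law for all models.

For softmax layers, \citet{mussmann2016} append previously drawn Gumbel vectors as extra coordinates and select among them at query time. If each sample uses one stored vector, then accuracy for the uniform distribution already takes $(1-\eps)N$ such vectors. \citet{mussmann2017} obtain fresh samples by retrieving on the order of $\sqrt N$ items per query. Approximately min-wise independent hashing \citep{broder2000,indyk2001} reduces the number of random bits needed to select a nearly uniform element of any set. It does not bound the linear dimension or the real degree of the scores.

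Several of our tools come from earlier work. \citet{honorio2016} and \citet{ghoshal2018} make a guarantee over a random sample hold for all weight vectors by a union bound over the orderings that the weights induce. Step I of Lemma~\ref{lem:bit} is a union bound of this kind, over prefixes of orderings. The first part of Theorem~\ref{thm:dim_lower} follows the packing argument of \citet{dudley1978}. The use of polynomials that vanish on an exceptional set, and the interpolation of parity on the middle layers of the cube, belong to the polynomial method in circuit complexity \citep{smolensky1987,aspnes1994}. The quantity $\sqrt{n\log(1/\eps)}$ is also the optimal probabilistic degree of symmetric functions in the worst case \citep{alman2015}. Gaussian comparison through smoothed maxima, used in Lemma~\ref{lem:quad}, follows \citet{chatterjee2005} and \citet{chernozhukov2015}.

\section{Concluding remarks}
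Three quantitative gaps remain. For constant error, our bounds on the dimension differ by a power of $\log\log N$, and our bounds on the order differ by a factor $O(\sqrt{\log n})$. The exponent of $1/\eps$ in the dimension lies between $1/2$ and $7$, and it would have to be reduced for Algorithm~\ref{alg:search} to be practical. Our results also concern the size of the perturbation rather than the cost of the MAP call: the perturbed problem need not keep structure such as submodularity. It would be useful to determine the least order for a fixed sparse graph, such as a grid, since Lemma~\ref{lem:pair} uses couplings between arbitrary pairs of variables.

\end{document}
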